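\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\LLR}{\mathsf{LLR}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}

\title{The Pareto frontier of reliability exponents in networks of\\
battery-equipped renewable generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Renewable generators with batteries can improve their reliability by sharing
energy. Without side payments, each generator cares only about its own loss of
load rate, so one needs to know which vectors of these rates are achievable. We
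answer this question in the high-reliability regime, for any number of
generators and over all causal policies. We assume that supply and demand are
driven by a finite Markov chain, that the network constraints are polyhedral,
that load can be shed, and that all load can be served with a positive average
surplus at every battery. A finite recursion on polytopes then decides whether
given batteries can hold the loss of load rate of each generator $i$ below
$\epsilon_i$. For a fixed network, the answer is correct up to an additive
$O(\log\log(1/\min_i\epsilon_i))$ in the battery sizes. In particular, it gives
the Pareto frontier of decay exponents exactly. We also solve the problem with
perfect forecasts, find the sharp factor by which forecasts can reduce storage,
and obtain closed forms for two generators and for uncongested networks.
\end{abstract}

\section{Introduction}

Wind and solar generators are often paired with batteries so that they can keep
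their supply commitments through bad weather. Such bundles, which we call
agents, can become more reliable still by sending energy to one another. If no
money changes hands, each agent judges an arrangement by its own \emph{loss of
load rate} ($\LLR$). Any negotiation is then a choice of a point from the set
of achievable $\LLR$ vectors. This paper is about that set.

Deulkar and Nair \cite{DN} studied two agents under a two-parameter family of
mechanisms. Each agent passes on its overflow, and covers the other's deficit
up to a fixed rate once the other's battery is empty. They characterized the
Pareto-optimal members of this family, and asked for the Pareto frontier with
more than two agents. Even for two agents, a general policy has further
options. It can move energy across a congested line before a battery empties,
and it can shed one agent's load early to keep a reserve for another.

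We characterize the frontier for $n$ agents and all causal policies when losses
are to be rare. Supply and demand are functions of a finite Markov chain and
may be correlated across agents. The network constraints may be any polytope,
provided that load can be shed and that all load can be served with a positive
average surplus at every battery. Write the requirement of Agent~$i$ as
$\LLR_i\le e^{-E_i}$. We define, by an $n$-step recursion on polytopes, when a
vector $B$ of battery sizes is \emph{feasible} for $E$. Our main result
(Theorem~\ref{thm:main}) says that feasibility is necessary and sufficient, up
to $\kappa\log(2+\max_iE_i)$ extra storage per agent, where $\kappa$ depends on
the network but not on $B$ or $E$. The feasible sizes themselves scale linearly
with $E$.

The recursion has a simple meaning. Agent~$i$ must be served through every
weather episode whose probability is well above $e^{-E_i}$, and may be dropped
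in rarer ones. A causal policy does not know how rare the current episode will
turn out to be. It must therefore go through stages, dropping the agents in
order of their targets, and each stage must leave enough energy in the right
places for all later stages. The recursion computes these reserves backwards.

The characterization has several consequences.
\begin{itemize}
\item For each ordering of the agents, the achievable decay exponents form a
polyhedron. In an uncongested network, it is cut out by a single linear
tradeoff between the numbers $\log(1/\LLR_i)$.
\item Up to the logarithmic term, perfect forecasts save no storage if all
targets are equal. For unequal targets they can save an explicit factor, at
most $n$, and this factor is attained.
\item In an uncongested network whose agents are self-sufficient on average and
can all be in deficit at once, the absence of side payments can be very costly.
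If some agent has a better exponent alone than under complete pooling, every
causal policy that it would accept loses exponentially more load in total than
pooling does.
\item In the symmetric example of \cite{DN}, with a smaller line, every
mechanism of \cite{DN} asymptotically needs at least $1.64$ times the optimal
amount of storage.
\end{itemize}

Section~\ref{sec:model} sets up the model and the recursion, and
Section~\ref{sec:structure} develops the geometry of the recursion.
Section~\ref{sec:pareto} proves the main theorem and its counterpart with
forecasts. Section~\ref{sec:case} works out special cases, and
Section~\ref{sec:conclusion} lists open questions.

\subsection*{Related literature}

One line of work studies the reliability of storage. The decay exponent is
known for one battery \cite{DNK1} and for one battery pooled among independent
users \cite{DNK2}; networks with transmission constraints are left open in
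\cite{DNK1}. Fairness in the use of one shared battery is studied in
\cite{CKN}. Kanoria et al.\ \cite{KMTZ} compare linear controls with cut-set
bounds for an aggregate cost on one- and two-dimensional grids with i.i.d.\
inputs. For a single store, protecting important demands by nested thresholds
is a classical idea. It appears in inventory rationing \cite{Topkis}, in fluid
buffers with loss priorities \cite{EM,KGC}, and recently in resource adequacy
\cite{Hanser}. Our formula for uncongested networks has the same form as the
threshold exponents in the buffer literature.

A second line finds exponent-optimal controls for queueing systems
\cite{SR,VL,BKQ}, and relates such problems to differential games \cite{ADS}.
These works optimize one exponent, possibly that of a weighted maximum of
queue lengths or delays. Here there are $n$ loss events, whose probabilities
have different exponential orders, and the dynamics change each time an agent
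is dropped. To our knowledge, the resulting region has not been determined
before, even for two batteries joined by a congested line.

We borrow several tools. Backward recursions on target sets go back to
\cite{Pontryagin,BR}, and testing a convex set one half-space at a time is
Blackwell's idea \cite{Blackwell}. Our dispatch rule is of max-weight type
\cite{TE}. Its analysis uses an uncrossing argument of the kind familiar from
submodular optimization, together with standard exponential martingales
\cite{Asmussen}.

\section{Model and Preliminaries}
\label{sec:model}

The agents form the set $N=\{1,\dots,n\}$. Vector inequalities and the maps
$[z]_+=\max(z,0)$, $[z]_-=\max(-z,0)$ are componentwise, and $\|\cdot\|$ is the
maximum norm. We write $e_i$ for the unit vectors, $\one_J$ for the indicator
of $J\subseteq N$, $\one=\one_N$, and $z(J)=\sum_{i\in J}z_i$. The support
function of a set $C$ is $h_C(y)=\sup_{q\in C}y\cdot q$, with
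$h_\emptyset=-\infty$.

\subsection{Standalone setting}

As in \cite{DN}, all randomness comes from an irreducible continuous-time
Markov chain $X$ on a finite set $S$, with rate matrix $Q$ and stationary
distribution $\pi$. For a net generation rate $\rho:S\to\R$, define
\[
Z_\rho(s,t)=-\int_s^t\rho(X(\tau))\,d\tau,\qquad
\Lambda(\rho)=\lim_{t\to\infty}\frac1t\log\Ex\, e^{Z_\rho(0,t)} .
\]
Thus $Z_\rho$ is the net energy drawn, and $\Lambda(\rho)$ is the Perron
eigenvalue of $Q-\operatorname{diag}\rho$. Put
\[
\beta(\rho)=\inf\{a>0:\Lambda(\rho/a)\le0\}.
\]
The function $\Lambda$ is nonincreasing, and it is convex by H\"older's
inequality. Hence $\beta$, being the gauge of a convex set, is sublinear, and
it is nonincreasing.

Suppose that $\pi\cdot\rho>0$. If $\rho\ge0$, then $\beta(\rho)=0$. Otherwise
$\theta\mapsto\Lambda(\theta\rho)$ vanishes at $0$, has slope $-\pi\cdot\rho$
there, and tends to infinity. In that case $1/\beta(\rho)$ is its unique
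positive zero. A lone battery of size $B$ then has a loss rate of exponential
order $e^{-B/\beta(\rho)}$ (see \cite{DNK1}), so $\beta(\rho)$ is the storage
needed per unit of exponent. For a two-state chain with unit transition rates,
and $\rho$ taking the values $s$ and $-d$ with $s>d>0$, a direct computation
gives
\begin{equation}\label{eq:twostate}
1/\beta(\rho)=1/d-1/s .
\end{equation}
The following standard estimates are proved in the appendix.

\begin{lemma}\label{lem:one}
Let $\pi\cdot\rho>0$ and $\beta=\beta(\rho)$. There is $\kappa\ge1$ such that,
for every initial state and all $z,t\ge0$:
\begin{enumerate}
\item[(a)] $\Prob(Z_\rho(0,t)\ge-z)\le\kappa e^{z-t/\kappa}$;
\item[(b)] if $\beta>0$, then $\Prob(Z_\rho(0,t)\ge\beta z)\le\kappa e^{-z}$;
\item[(c)] with probability at least $e^{-z}/\kappa$, the process
$Z_\rho(0,\cdot)$ reaches $\beta z$ by time $\kappa(1+z)$.
\end{enumerate}
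\end{lemma}

\subsection{Sharing policies}

Agent~$i$ has a battery of capacity $B_i$. We track its \emph{depletion}
$q_i(t)$, the capacity minus the current charge. For each state $x$, the
network is described by a bounded polytope
$\Gamma(x)\subset\R^n\times\R^n_+$. A point $(g,\ell)\in\Gamma(x)$ is a
dispatch in which battery $i$ is charged at rate $g_i$ (possibly negative) and
Agent~$i$ loses load at rate $\ell_i$. A \emph{policy} chooses
$(g(t),\ell(t))\in\Gamma(X(t))$ and a spill rate $o(t)\ge0$ so that
\[
\dot q(t)=-g(t)+o(t),\qquad q(0)=0,\qquad 0\le q(t)\le B .
\]
It is \emph{causal} if it is progressively measurable for a filtration
$(\F_t)$ with respect to which $X$ is Markov. This allows memory and
randomization.

The basic example is a \emph{transport network}. Agent~$i$ has net generation
$r_i(x)$, and $\Gamma(x)$ consists of the pairs with
\[
g_i=r_i(x)+\ell_i+\sum_j(f_{ji}-f_{ij}),\qquad
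0\le\ell_i\le[r_i(x)]_-,\qquad 0\le f_{ij}\le c_{ij}.
\]
For $n=2$ and $c_{12}=c_{21}=c$ this is the system of \cite{DN}, and the
mechanisms studied there are causal policies. General polytopes also cover DC
power flow, proportional line and conversion losses, and line outages that
depend on $x$.

The charging vectors that fully serve a set $A\subseteq N$ form the polytope
\[
G_A(x)=\{g:(g,\ell)\in\Gamma(x)\text{ for some $\ell$ with }\ell(A)=0\}.
\]
We make two assumptions throughout.
\begin{enumerate}
\item[(A1)] For each $x$, the set $G_\emptyset(x)$ contains a vector $g\ge0$.
\item[(A2)] There are $\bar g(x)\in G_N(x)$, $x\in S$, with
$\sum_x\pi_x\bar g_i(x)>0$ for every $i$.
\end{enumerate}
By (A1), no battery has to discharge once all load is shed. This always holds
in a transport network. By (A2), all load can be served in every state if the
batteries have charge, with a surplus on average. An individual agent need not
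be self-sufficient.

From now on, $\kappa$ denotes a large constant that depends only on $Q$ and
$\Gamma$. Its value may change from line to line.

\subsection{Reliability targets}

The loss of load rate of Agent~$i$ is
\[
\LLR_i=\limsup_{t\to\infty}\frac1t\,\Ex\int_0^t\ell_i(s)\,ds .
\]
A policy \emph{meets the target} $E\in\R^n_+$ if $\LLR_i\le e^{-E_i}$ for every
$i$ with $E_i>0$. Given $E$, label the agents so that
\begin{equation}\label{eq:order}
0=E_0\le E_1\le\dots\le E_n,
\end{equation}
and put $\Delta_k=E_k-E_{k-1}$, $A_k=\{k,\dots,n\}$ and $\sigma=2+\|E\|$.

For a direction $y\in\R^n_+$, regard $y\cdot q$ as the depletion of a single
virtual battery. If the agents in $A$ are served, the best net generation for
this battery and its storage per unit of exponent are
\[
\rho_{A,y}(x)=\max_{g\in G_A(x)}y\cdot g,\qquad \beta_A(y)=\beta(\rho_{A,y}).
\]
Enlarging $A$ can only decrease $\rho_{A,y}$ and increase $\beta_A(y)$. By
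(A1), $\rho_{\emptyset,y}\ge0$. By (A2), $\pi\cdot\rho_{A,y}>0$ for $y\ne0$, so
$\beta_A(y)$ is finite.

\begin{definition}\label{def:feasible}
For $C\subset\R^n_+$ and $\Delta\ge0$, let
\begin{equation}\label{eq:erosion}
\Psi_A^\Delta C=\{q\in\R^n_+:\ y\cdot q+\Delta\,\beta_A(y)\le h_C(y)
\text{ for all }y\in\R^n_+\}.
\end{equation}
Set $C_n=\{q:0\le q\le B\}$ and $C_{k-1}=\Psi_{A_k}^{\Delta_k}C_k$ for
$k=n,\dots,1$. The pair $(B,E)$ is \emph{feasible} if $C_0\ne\emptyset$.
\end{definition}

Informally, $C_k$ is the set of depletions from which the agents
$k+1,\dots,n$ can still be protected, after an episode of probability
$e^{-E_k}$ has already occurred. Each $C_k$ is closed, convex and downward
closed in $\R^n_+$. Hence feasibility means $0\in C_0$. Also, a step with
$\Delta_k=0$ changes nothing, so ties in \eqref{eq:order} may be broken in any
way.

\section{Structural Properties}
\label{sec:structure}

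Although \eqref{eq:erosion} has infinitely many constraints, feasibility is a
finite linear condition.

\begin{theorem}\label{thm:cone}
Assume (A1) and (A2). There are constants $\bar\beta$ and $\kappa$, depending
only on $Q$ and $\Gamma$, such that:
\begin{enumerate}
\item[(a)] the feasible pairs $(B,E)$ satisfying \eqref{eq:order} form a
polyhedral cone, which is closed under increasing $B$;
\item[(b)] $(\bar\beta\|E\|\one,E)$ is feasible for every $E$;
\item[(c)] if $(B,E)$ is feasible, then so is $(B',E)$ for some $B'\le B$ with
$\|B'\|\le\kappa\|E\|$.
\end{enumerate}
\end{theorem}

Part (a) lets us add feasible pairs that order the agents in the same way.
Parts (b) and (c) say that the relevant battery sizes are at most of order
$\|E\|$.

To prove the theorem, we construct a finite set of directions that works for
all $B$ and $E$. Fix a finite set $\HH$ of nonzero vectors with the following
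property: on each closed cone into which the hyperplanes $a^\perp$, $a\in\HH$,
cut $\R^n_+$, all the maps $y\mapsto\rho_{A,y}(x)$ are linear. For example,
take the differences of distinct vertices of each $G_A(x)$. On each of these
cones, $\beta_A$ is sublinear.

Let $Y_0=\{e_1,\dots,e_n\}$. Given $Y_j$, cut $\R^n_+$ by the hyperplanes
$a^\perp$ and by all hyperplanes spanned by vectors of $Y_j$. Call the
resulting closed $n$-dimensional cones \emph{$(j+1)$-cells}. Let $Y_{j+1}$
consist of $Y_j$ and the generators of the extreme rays of these cells,
normalized by $y\cdot\one=1$. Finally, put $Y=Y_{n+1}$ and
$\bar\beta=\max_{y\in Y}\beta_N(y)$.

\begin{lemma}\label{lem:finite}
Let $C=\{q\ge0:y\cdot q\le z_y\text{ for }y\in Y_j\}$ be nonempty, where the
$z_y$ are real numbers. Then $h_C$ is linear on each $(j+1)$-cell, and in
\eqref{eq:erosion} it is enough to impose the constraints with $y\in Y_{j+1}$.
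\end{lemma}

\begin{proof}
The set $C$ is a bounded polytope. The normal cones at its vertices are
$n$-dimensional and cover $\R^n$, and $h_C$ is linear on each. Each is
generated by vectors from $Y_j\cup\{-e_1,\dots,-e_n\}$, so its facets lie in
hyperplanes spanned by vectors of $Y_j$. Hence every $(j+1)$-cell lies in one
normal cone. On such a cell, $y\mapsto y\cdot q+\Delta\beta_A(y)-h_C(y)$ is
sublinear. It is therefore nonpositive on the cell if it is nonpositive on the
extreme rays.
\end{proof}

By induction, each nonempty $C_k$ has the form in Lemma~\ref{lem:finite} with
$j=n-k$. So the constraints with $y\in Y$ suffice at every step.

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
We claim that $(B,E)$ is feasible if and only if there are vectors
$q_{k,y}\ge0$, for $0\le k\le n$ and $y\in Y$, such that
\begin{equation}\label{eq:lp}
q_{n,y}\le B,\qquad
y\cdot q_{k,y}\ge y\cdot q_{k-1,y'}+\Delta_k\beta_{A_k}(y)
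\qquad(1\le k\le n,\ \ y,y'\in Y).
\end{equation}
Given a solution, backward induction shows that $q_{k,y}\in C_k$. Conversely,
if $C_0\ne\emptyset$, let $q_{k,y}$ maximize $y\cdot q$ over $C_k$. This proves
the claim. The system \eqref{eq:lp} is linear and homogeneous in $B$, $E$ and
the $q_{k,y}$, which gives (a). The solution $q_{k,y}=\bar\beta E_k\one$
gives~(b).

For (c), describe the cone by finitely many inequalities
$v\cdot B\ge v'\cdot E$. Each has $v\ge0$, by (a). Put
$B'_i=\min(B_i,\kappa\|E\|)$. If $v_i=0$ for all truncated coordinates $i$, the
inequality is unaffected. Otherwise
$v\cdot B'\ge v_i\kappa\|E\|\ge v'\cdot E$ for some such $i$, provided $\kappa$
is large.
\end{proof}

We will also need to interpolate between the sets $C_k$. For feasible $(B,E)$
and $u\in[E_{k-1},E_k]$, put
\[
C(u)=\Psi_{A_k}^{E_k-u}C_k,\qquad h_u=h_{C(u)} .
\]
These sets increase with $u\in[0,E_n]$ and contain $0$. By
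Lemma~\ref{lem:finite}, each $h_u$ is linear on the $(n+1)$-cells. Let $\delta$
be the smallest positive number among the $y_i$ and $|a\cdot y|$, for $y\in Y$,
$i\in N$ and $a\in\HH$. Note that $\delta\le1$. Put $M=(1+\bar\beta)/\delta$.

\begin{lemma}\label{lem:tube}
If $(B,E)$ is feasible, $y\in Y$ and $E_{k-1}\le u\le u'\le E_k$, then
\[
(u'-u)\,\beta_{A_k}(y)\le h_{u'}(y)-h_u(y)\le M(u'-u).
\]
\end{lemma}

\begin{proof}
Assume $u<u'$. The set $\{(v,q):E_{k-1}\le v\le E_k,\ q\in C(v)\}$ is convex,
so $v\mapsto h_v(y)$ is concave on this interval. By \eqref{eq:erosion}, its
chord over $[u,E_k]$ has slope at least $\beta_{A_k}(y)$. So does its chord
over $[u,u']$, which is the lower bound.

For the upper bound, take $q\in C(u')$ and put $q'=[q-M(u'-u)\one]_+$. It
suffices to show that $q'\in C(u)$. Consider the constraint of $C(u)$ in a
direction $y'\in Y$. If $y'\cdot q'=0$, it holds because $0\in C(u)$. Otherwise
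$y'_iq'_i>0$ for some $i$, and then
\[
y'\cdot q'\le y'\cdot q-\delta M(u'-u)\le y'\cdot q-(u'-u)\beta_{A_k}(y').
\]
In this case the constraint follows from $q\in C(u')$.
\end{proof}

\section{Pareto-optimal sharing}
\label{sec:pareto}

We now show that Definition~\ref{def:feasible} describes what causal policies
can achieve.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). There is a constant $\kappa$, depending only on $Q$ and
$\Gamma$, such that the following holds for all $B,E\in\R^n_+$, with
$B^+=B+\kappa\log(2+\|E\|)\,\one$.
\begin{enumerate}
\item[(i)] If $(B,E)$ is feasible, then some causal policy meets $E$ with
batteries $B^+$.
\item[(ii)] If some causal policy meets $E$ with batteries $B$, then $(B^+,E)$
is feasible.
\end{enumerate}
\end{theorem}

For large batteries, the logarithmic term is negligible and the description
becomes exact.

\begin{corollary}\label{cor:exp}
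Assume (A1) and (A2). Fix $B$ with positive entries and $E\in\R^n_+$, and let
$\nu\to\infty$ along any sequence. There are causal policies for the batteries
$\nu B$ with
\[
\liminf_{\nu\to\infty}-\frac1\nu\log\LLR_i\ge E_i\qquad\text{for all }i\in N
\]
if and only if $(B,E)$ is feasible.
\end{corollary}

Thus the achievable exponents form a union of polyhedra, one for each ordering
of the agents, and the Pareto frontier consists of its maximal points. We prove
the converse first, then construct a policy, and then combine the two.

\subsection{A bound for all causal policies}

\begin{proposition}\label{prop:converse}
If $(B+n\one,E)$ is not feasible, then every causal policy with batteries $B$
satisfies
\[
\sum_{i:\,E_i>0}e^{E_i}\,\LLR_i\ge\frac1{\kappa\sigma}.
\]
\end{proposition}

The proof builds a bad episode in $n$ stages. The direction of each stage is
chosen after seeing where the policy has placed its energy.

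\begin{proof}
There is a constant $\kappa_0$ such that
\begin{equation}\label{eq:lossprice}
y\cdot g\le\rho_{A,y}(x)+\kappa_0\,\ell(A)
\qquad\text{for all }y\in Y,\ A\subseteq N,\ x\in S,\ (g,\ell)\in\Gamma(x).
\end{equation}
Indeed, it is enough to check the finitely many vertices of $\Gamma(x)$. A
vertex with $\ell(A)=0$ satisfies \eqref{eq:lossprice} by definition, and any
other vertex does so for large $\kappa_0$.

Let $C_k$ be the sets for $(B+n\one,E)$, so that $C_0=\emptyset$. Let
$\kappa_1$ be a constant that works in Lemma~\ref{lem:one} for all the
functions $\rho_{A,y}$ with $y\in Y$, and put $T=\kappa_1\sigma$. Fix $t\ge0$.
We construct stopping times $\tau_k\in[t,t+kT]$ and events
$\Omega_k\in\F_{\tau_k}$ such that
\begin{equation}\label{eq:outside}
q(\tau_k)+k\one\notin C_k\qquad\text{on }\Omega_k .
\end{equation}
Start with $\tau_0=t$ and the sure event $\Omega_0$. If $\Delta_k=0$ or
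$C_k=\emptyset$, take $\tau_k=\tau_{k-1}$ and $\Omega_k=\Omega_{k-1}$.

Otherwise, on $\Omega_{k-1}$, let $y$ be the first direction in a fixed listing
of $Y$ with
\[
y\cdot q(\tau_{k-1})+(k-1)+\Delta_k\beta_{A_k}(y)>h_{C_k}(y).
\]
It exists by \eqref{eq:outside} for $k-1$. Let $\tau_k$ be the first time at
which $Z_{\rho_{A_k,y}}(\tau_{k-1},\cdot)$ reaches $\Delta_k\beta_{A_k}(y)$,
capped at $\tau_{k-1}+T$. Off $\Omega_{k-1}$, put $\tau_k=\tau_{k-1}$. Let
$\Omega_k$ be the part of $\Omega_{k-1}$ on which this level is reached in time
and the agents in $A_k$ together lose at most $1/\kappa_0$ units of energy
during $[\tau_{k-1},\tau_k]$. By \eqref{eq:lossprice}, on $\Omega_k$ we have
\[
y\cdot q(\tau_k)\ge y\cdot q(\tau_{k-1})+\Delta_k\beta_{A_k}(y)-1,
\]
which gives \eqref{eq:outside}.

Now put
\[
p_k=e^{E_k}\Prob(\Omega_k),\qquad
\eta(t)=\kappa_0\sum_{i:\,E_i>0}e^{E_i}\,\Ex\int_t^{t+nT}\ell_i(s)\,ds .
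\]
At a nontrivial step, $E_i\ge E_k>0$ for all $i\in A_k$. The strong Markov
property, Lemma~\ref{lem:one}(c) and Markov's inequality then give
$p_k\ge p_{k-1}/\kappa_1-\eta(t)$. This also holds at the trivial steps. We
have $p_0=1$. Since $q\le B$ always, \eqref{eq:outside} forces $p_n=0$. Hence
$\eta(t)\ge\kappa_1^{-n}/n$ for every $t$. Averaging over $t$ yields
$\kappa_0nT\sum_{i:E_i>0}e^{E_i}\LLR_i\ge\kappa_1^{-n}/n$.
\end{proof}

\subsection{A matching policy}

The converse supposes that the virtual battery under attack receives its best
possible net generation. A policy must protect all directions at once, and
different directions call for conflicting dispatches. We will enlarge the sets
$C(u)$ slightly, so that conflicting constraints are never nearly tight
together.

\begin{proposition}\label{prop:policy}
If $(B,E)$ is feasible, there is a causal policy with
$q(t)\le B+\kappa\log\sigma\,\one$ and $\|q(t)\|\le\kappa\sigma$ at all times,
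such that for every $i$ and every integer $t\ge0$,
\[
\Prob\big(\text{Agent $i$ loses load during }[t,t+1)\big)\le\sigma^\kappa e^{-E_i}.
\]
\end{proposition}

By Theorem~\ref{thm:cone}(c), we may assume $\|B\|\le\kappa\|E\|$. Let $R\ge1$
bound $\|g\|$ and $\|\ell\|$ on all the $\Gamma(x)$, and put $R_i=(n+1-i)R$.
The policy has one parameter $m\ge(n+1)R$, which will be of order
$\log\sigma$. With $K=3m/\delta$, define
\begin{gather*}
\zeta(y)=\sum_{a\in\HH}|a\cdot y|+\Big(1+\sum_{a\in\HH}\|a\|\Big)\,y\cdot\one,
\qquad \phi_u(y)=h_u(y)+K\zeta(y),\\
D(u)=\{q\ge0:\ y\cdot q\le\phi_u(y)\text{ for all }y\in Y\}.
\end{gather*}
The function $\phi_u$ is linear on each $(n+1)$-cell, and these cells are
generated by vectors of $Y$. Therefore
\begin{equation}\label{eq:ally}
q\in D(u)\quad\Longrightarrow\quad y\cdot q\le\phi_u(y)\text{ for all }y\in\R^n_+ .
\end{equation}
Taking $y=e_i$ shows that $q\le B+\kappa m\one$ on $D(E_n)$.

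The \emph{level} of $q\in D(E_n)$ is $U(q)=\min\{u\in[0,E_n]:q\in D(u)\}$. A
direction $y\in Y$ is \emph{critical} at $q$ if
$y\cdot q>\phi_{U(q)}(y)-2m$. In the slot $[t,t+1)$, for integer $t$, the
policy acts as follows.
\begin{enumerate}
\item It serves the set $\hat A(t)=\{i:\ q(t)+R_i\one\in D(E_i)\}$.
\item It uses as weight vector $p(t)$ the sum of the directions that are
critical at $q(t)$.
\item At each time $s$ in the slot, it picks $g\in G_{\hat A(t)}(X(s))$
maximizing $p(t)\cdot g$, and a corresponding $\ell$ that vanishes on
$\hat A(t)$. Ties are broken by a fixed rule. It spills only the energy that
would overfill a battery.
\end{enumerate}
Each $q_i$, and hence each $y\cdot q$ with $y\in Y$, moves at speed at most
$R$. Part (c) of the next lemma shows that the policy is defined for all time.

\begin{lemma}\label{lem:path}
Let $t$ be an integer with $q(t)\in D(E_n)$, and let $y\in Y$.
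\begin{enumerate}
\item[(a)] If $y$ is critical at $q(t)$, then
$\frac{d}{ds}\,y\cdot q(s)=-\rho_{\hat A(t),y}(X(s))$ for almost all
$s\in[t,t+1]$.
\item[(b)] If $y\cdot q(s)>\phi_{E_{k-1}}(y)-R_k$ for some $s\in[t,t+1]$, then
$\hat A(t)\subseteq A_k$.
\item[(c)] $q(s)\in D(E_n)$ for all $s\in[t,t+1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $q=q(t)$ and $u=U(q)$. Suppose that two critical directions $y',y''$
satisfy $a\cdot y'>0>a\cdot y''$ for some $a\in\HH$. Then
$|a\cdot(y'+y'')|\le|a\cdot y'|+|a\cdot y''|-2\delta$. All other terms of
$\phi_u$ are subadditive, so
\[
\phi_u(y'+y'')\le\phi_u(y')+\phi_u(y'')-6m<(y'+y'')\cdot q .
\]
This contradicts \eqref{eq:ally}. So no hyperplane $a^\perp$ strictly separates
two critical directions, and any cone of the $\HH$-subdivision that contains
$p(t)$ contains all of them. On that cone, $y'\mapsto\rho_{\hat A(t),y'}(x)$ is
linear. The chosen $g$ therefore satisfies
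\[
\sum_{y'\text{ critical}}y'\cdot g=\rho_{\hat A(t),p(t)}(X(s))
=\sum_{y'\text{ critical}}\rho_{\hat A(t),y'}(X(s)).
\]
Each term on the left is at most the matching term on the right, so they are
equal term by term.

It remains to rule out spill at a battery $i$ with $y_i>0$. The function $h_u$
is nondecreasing in $y$, and $\zeta(y-y_ie_i)\le\zeta(y)-y_i$. Applying
\eqref{eq:ally} to $y-y_ie_i$ gives
\[
y\cdot q\le\phi_u(y)-y_i(K-q_i).
\]
Since $y$ is critical, $y_i(K-q_i)<2m$. Hence $q_i>K-2m/\delta\ge m>R$, and
battery $i$ cannot fill during the slot.

(b) If $i\in\hat A(t)$, then throughout the slot
\begin{equation}\label{eq:served}
y\cdot q(s)\le\phi_{E_i}(y)-R_i+R .
\end{equation}
For $i<k$, the right side is at most $\phi_{E_{k-1}}(y)-R_k$.

(c) If $\hat A(t)\ne\emptyset$, use \eqref{eq:served}. Otherwise, for critical
$y$, the quantity $y\cdot q$ does not increase, by (a) and (A1). For any other
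$y\in Y$, it starts at least $2m\ge R$ below $\phi_{E_n}(y)$.
\end{proof}

By part (a), a direction behaves like a lone battery for as long as it is
critical. When it becomes critical, it still lies well below the current level,
and this head start pays for a union bound over the time at which that happens.
To make this precise, put $U_t=U(q(t))$ and let $\mu$ be the supremum of
$\Ex\,e^{U_t}$ over integers $t\ge0$. Note that $\mu\le e^{E_n}<\infty$.

\begin{lemma}\label{lem:tail}
For $j\in N$, $u\in[E_{j-1},E_j]$ and every integer $t\ge0$,
\[
\Prob\big(q(t)+R_j\one\notin D(u)\big)
\le\kappa(\sigma+m)^{2n+1}\big(1+e^{-m/M}\mu\big)e^{-u},
\]
where $\kappa$ does not depend on $m$.
\end{lemma}

\begin{proof}
On this event there is $y\in Y$ such that $w(\cdot)=y\cdot q(\cdot)$ satisfies
$w(t)>\phi_u(y)-R_j$. Since $w(0)=0$ and $\phi_0(y)\ge K\ge3m$, we have
$t\ge1$, and $y$ is not critical at time $0$. Let $s$ be the last integer time
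before $t$ at which $y$ is not critical. We bound the probability of the event
$F_{y,s}$ that all this happens for a given $y$ and $s$.
Lemma~\ref{lem:path}(a) applies throughout $[s+1,t]$ on this event.

\emph{Long durations.} On $[s+1,t]$ we have $\dot w\le-\rho_{N,y}(X)$, while
$0\le w\le\kappa(\sigma+m)$. So
$Z_{\rho_{N,y}}(s+1,t)\ge-\kappa(\sigma+m)$, and Lemma~\ref{lem:one}(a) gives
\begin{equation}\label{eq:long}
\Prob(F_{y,s})\le\kappa e^{\kappa(\sigma+m)-(t-s)/\kappa}.
\end{equation}

\emph{Short durations.} Put $v=[U_s-m/M]_+$, which is $\F_s$-measurable. We
claim that
\begin{equation}\label{eq:short}
\Prob(F_{y,s}\mid\F_s)\le\kappa(t-s)^{2n}e^{v-u}.
\end{equation}
We may assume $v<u$. As $y$ is not critical at time $s$, the upper bound in
Lemma~\ref{lem:tube} gives
\[
w(s+1)\le\phi_{U_s}(y)-2m+R\le\phi_v(y)-m+R\le\phi_v(y)-R_1 .
\]
Consider those $k$ for which $[v_k,u_k]=[v,u]\cap[E_{k-1},E_k]$ has positive
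length. They all satisfy $k\le j$. The bands
\[
I_k=\big[\phi_{v_k}(y)-R_k,\ \phi_{u_k}(y)-R_k\big]
\]
are disjoint and increase with $k$. They lie weakly above $w(s+1)$ and strictly
below $w(t)$. By Lemma~\ref{lem:tube}, the width of $I_k$ is at least
$(u_k-v_k)\beta_{A_k}(y)$. By Lemma~\ref{lem:path}(a,b), we have
$\dot w\le-\rho_{A_k,y}(X)$ on $[s+1,t]$ whenever $w$ is strictly above the
bottom of $I_k$.

If $\beta_{A_k}(y)=0$ for one of these $k$, then $\rho_{A_k,y}\ge0$. So $w$
cannot rise above the bottom of $I_k$, and $F_{y,s}$ cannot occur. Otherwise,
for each $k$, take the first time after $s+1$ at which $w$ reaches the top of
$I_k$, and the last earlier time at which it is at the bottom. These times
delimit nonoverlapping intervals, ordered by $k$. Round their endpoints down to
integers $s_k\le t_k$. The intervals still do not overlap, and
\[
Z_{\rho_{A_k,y}}(s_k,t_k)\ge(u_k-v_k)\beta_{A_k}(y)-2R\qquad\text{for each }k .
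\]
There are at most $(t-s)^{2n}$ choices of the endpoints. The positive values of
$\beta_A(y)$, $y\in Y$, are bounded away from zero. So for each choice, the
Markov property and Lemma~\ref{lem:one}(b) bound the conditional probability of
these inequalities by $\kappa\prod_ke^{-(u_k-v_k)}=\kappa e^{v-u}$. This proves
\eqref{eq:short}.

Let $T$ be a large constant multiple of $\sigma+m$. By \eqref{eq:long}, the
events with $t-s>T$ have total probability at most $e^{-\sigma}\le e^{-u}$. To
the at most $|Y|T$ remaining events, apply \eqref{eq:short} and
$\Ex\,e^v\le1+e^{-m/M}\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:policy}]
If $U_t>u$, then the event of Lemma~\ref{lem:tail} occurs. Since
$\Ex\,e^{U_t}=1+\int_0^{E_n}e^u\,\Prob(U_t>u)\,du$, the lemma gives
\[
\mu\le P\,(1+e^{-m/M}\mu),\qquad\text{where }P=\kappa(\sigma+m)^{2n+2}.
\]
Take $m$ to be a constant multiple of $\log\sigma$, so large that
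$m\ge(n+1)R$ and $e^{m/M}\ge2P$ for all $\sigma\ge2$. As $\mu$ is finite, it
follows that $\mu\le2P\le e^{m/M}$. Lemma~\ref{lem:tail} with $j=i$ and $u=E_i$
now gives $\Prob(i\notin\hat A(t))\le\sigma^\kappa e^{-E_i}$. The bounds on $q$
follow from Lemma~\ref{lem:path}(c).
\end{proof}

\subsection{Pareto frontier}

It remains to absorb the polynomial factors in the two propositions into extra
storage.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L$ be a sufficiently large constant multiple of $\log\sigma$.

(i) By Theorem~\ref{thm:cone}(a,b), the pair $(B+\bar\beta L\one,E+L\one)$ is
feasible. The policy of Proposition~\ref{prop:policy} for this pair keeps
$q\le B^+$, and it has
$\LLR_i\le R(\sigma+L)^\kappa e^{-E_i-L}\le e^{-E_i}$.

(ii) Put $E'=[E-L\one]_+$. The given policy satisfies
$\sum_{i:E'_i>0}e^{E'_i}\LLR_i\le ne^{-L}<1/(\kappa\sigma)$. By
Proposition~\ref{prop:converse}, $(B+n\one,E')$ is feasible. So is
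$(\bar\beta L\one,E-E')$. Both $E'$ and $E-E'$ satisfy \eqref{eq:order}, so the
sum of these two pairs is feasible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
If $(B,E)$ is feasible, apply (i) to $(\nu-\sqrt\nu)(B,E)$. For large $\nu$,
the resulting policy fits in the batteries $\nu B$. Conversely, for
$\epsilon\in(0,1)$ and large $\nu$, the given policies meet
$(1-\epsilon)\nu E$. By (ii) and scaling, $(B+o(1)\one,(1-\epsilon)E)$ is
feasible. The feasible cone is closed, so $(B,E)$ is feasible.
\end{proof}

\subsection{The value of forecasts}

A policy that knows the whole path of $X$ can drop agents at the start of an
episode, and so has no need to go through stages. Call $(B,E)$ \emph{weakly
feasible} if
\begin{equation}\label{eq:weak}
E_k\,\beta_{A_k}(y)\le y\cdot B\qquad\text{for all }k\in N,\ y\in\R^n_+ .
\end{equation}
Equivalently, $(B,E_k\one_{A_k})$ is feasible for each $k$.

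\begin{theorem}\label{thm:forecast}
Assume (A1) and (A2). Theorem~\ref{thm:main} and Corollary~\ref{cor:exp} remain
true if policies may depend on the entire path of $X$ and ``feasible'' is
replaced by ``weakly feasible''. Moreover, if $(B,E)$ is weakly feasible, then
$(\alpha B,E)$ is feasible, where
\[
\alpha=\alpha(E)=\sum_{k:\,E_k>0}\Big(1-\frac{E_{k-1}}{E_k}\Big)\le n .
\]
\end{theorem}

For equal positive targets, $\alpha=1$, so forecasts are worth only a
logarithmic amount of storage. In Section~\ref{sec:uncongested} we show that
$\alpha(E)$ is the best possible factor for every $E$ with positive entries.
The proof of Theorem~\ref{thm:forecast} switches slowly between $n$ causal
policies, and is given in the appendix.

\section{Case study: transport networks}
\label{sec:case}

Consider a transport network satisfying (A2). Put $r_i^A=r_i$ for $i\in A$ and
$r_i^A=[r_i]_+$ otherwise. Then
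\[
\rho_{A,y}=\sum_iy_ir_i^A+\sum_{i,j}c_{ij}[y_j-y_i]_+ .
\]
So we may take $\HH=\{e_i-e_j:i<j\}$. The cones of this subdivision are
generated by indicator vectors. For a common target $E=u\one$, feasibility
therefore reduces to the cut conditions
\[
u\;\beta\Big(\sum_{j\in J}r_j+\sum_{i\notin J,\,j\in J}c_{ij}\Big)\le B(J)
\qquad\text{for all }J\subseteq N .
\]
In words, the best common exponent is that of the weakest group of agents, when
the group pools its batteries and imports at full capacity.

\subsection{Two agents}

For the system of \cite{DN}, write
\[
\beta_i=\beta(r_i+c),\qquad\beta_{12}=\beta(r_1+r_2),\qquad
\gamma=\beta([r_1]_++r_2).
\]

\begin{corollary}\label{cor:two}
In a two-agent transport network satisfying (A2), with $c_{12}=c_{21}=c$, a
pair $(B,E)$ with $E_1\le E_2$ is feasible if and only if
$E_1\beta_1\le B_1$, $E_2\beta_2\le B_2$, and
\begin{align*}
E_1\beta_{12}+(E_2-E_1)\beta_2&\le B_1+B_2,\\
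E_1\max(\beta_1,\beta_2,\beta_{12})+(E_2-E_1)\gamma&\le B_1+B_2 .
\end{align*}
\end{corollary}

\begin{proof}
Here $Y=\{e_1,e_2,\one/2\}$. The set $C_1$ is given by $q\ge0$, $q_1\le z_1$,
$q_2\le z_2$ and $q_1+q_2\le z$, where $z_1=B_1$, $z_2=B_2-\Delta_2\beta_2$ and
$z=B_1+B_2-\Delta_2\gamma$. If $C_1$ is nonempty, then
$h_{C_1}(e_i)=\min(z_i,z)$ and $h_{C_1}(\one)=\min(z_1+z_2,z)$. The stated
inequalities are then exactly the condition $0\in C_0$. They also imply that
$C_1$ is nonempty.
\end{proof}

Some of these constraints involve two different cuts. For instance,
$E_1\beta_1+(E_2-E_1)\gamma$ corresponds to a local drought at Agent~1 followed
by a drought in the whole system.

We can now compare the mechanisms of \cite{DN} with the true frontier. We use
their symmetric toy example, with the line capacity lowered from their value
$3/2$.

\begin{proposition}\label{prop:toy}
Let $r_1,r_2$ be independent two-state chains with unit transition rates and
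values in $\{2,-3/2\}$. Fix $c\in[1/4,3/2)$, and give each agent a battery of
size $\nu\to\infty$. Causal policies can give both agents the exponent $1/3$.
Under the mechanisms of \cite{DN}, uniformly over their parameters $(c_1,c_2)$,
each agent has
\[
\limsup_{\nu\to\infty}-\frac1\nu\log\LLR_i\le6-2\sqrt2-\frac{12\sqrt3}7<0.203 .
\]
\end{proposition}

The proof is in the appendix. The standalone exponent here is $1/6$. So sharing
only at empty or full batteries captures less than a quarter of the possible
gain in exponent, and needs at least $1.64$ times the optimal storage.

\subsection{Uncongested networks}
\label{sec:uncongested}

Call a transport network \emph{uncongested} if every proper subset of agents
can import enough to cover its net deficit, that is, if $\rho_{N,\one_J}\ge0$
for all $J\ne N$. Write $\gamma_A=\beta(\sum_ir_i^A)$.

\begin{corollary}\label{cor:plate}
In an uncongested transport network satisfying (A2), $(B,E)$ is feasible if and
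only if
\begin{equation}\label{eq:plate}
\sum_{k=1}^n(E_k-E_{k-1})\,\gamma_{A_k}\le B(N).
\end{equation}
It is weakly feasible if and only if $\max_kE_k\gamma_{A_k}\le B(N)$.
\end{corollary}

\begin{proof}
For $0\le z\le B(N)$, let $W_z=\{q:0\le q\le B,\ q(N)\le z\}$. A function
$y\cdot q$ with $y\ge0$ is maximized over $W_z$ by filling the coordinates in
decreasing order of $y_i$. So $h_{W_z}$ is linear on the cones of the
$\HH$-subdivision. As in Lemma~\ref{lem:finite}, only the directions $\one_J$
matter in \eqref{eq:erosion}. Since $\beta_A(\one_J)=0$ for $J\ne N$, we get
$\Psi_A^\Delta W_z=W_{z-\Delta\gamma_A}$, which is empty exactly when
$z<\Delta\gamma_A$. Iterating gives \eqref{eq:plate}. The second statement is
the first one applied to each target $E_k\one_{A_k}$.
\end{proof}

This shows that the factor in Theorem~\ref{thm:forecast} is sharp. Given $E$
with positive entries, take a two-state chain with unit rates and all
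$c_{ij}=1$. In one state, let $r_i=1/n$. In the other, let $r_i=-d_i$, where
$d\ge0$ is determined by $d(A_k)=1/(1+E_k)$. This network is uncongested. It
satisfies (A2), since the lines can spread the positive average surplus
equally. By \eqref{eq:twostate}, $\gamma_{A_k}=1/E_k$. So the target $\nu E$ is
weakly feasible when $B(N)\ge\nu$, but feasible only when
$B(N)\ge\alpha(E)\nu$.

Finally, we return to the question of mutual benefit raised in \cite{DN}.
Suppose that $\pi\cdot r_i>0$ for all $i$, and that in some state all $r_i$ are
negative. Take batteries $\nu B$, where $B$ has positive entries. By
Theorem~\ref{thm:main} with $n=1$, the least loss rate that Agent~$i$ can
obtain alone has exponent $E_i^{sa}=B_i/\beta(r_i)$. By \eqref{eq:plate}, the
best exponent of the total loss rate is $E^*=B(N)/\gamma_N$, which is that of
complete pooling. A policy is \emph{individually rational} if no agent has a
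higher loss rate than it could obtain alone.

\begin{corollary}\label{cor:ir}
Consider an uncongested transport network under the assumptions of the
preceding paragraph. If $E_i^{sa}<E^*$ for all $i$, then the total exponent
$E^*$ is attained by causal policies that are individually rational for large
$\nu$. If $E_j^{sa}>E^*$ for some $j$, then all individually rational causal
policies satisfy
\[
\limsup_{\nu\to\infty}-\frac1\nu\log\sum_i\LLR_i
\le E^*-(E_j^{sa}-E^*)\frac{\gamma_{\{j\}}}{\gamma_N}<E^* .
\]
\end{corollary}

\begin{proof}
For the first statement, apply Corollary~\ref{cor:exp} to $E^*\one$. For the
second, pass to a subsequence along which the total exponent converges to its
limit superior $u$, where $0\le u\le E^*$. By Corollary~\ref{cor:exp}, the
target equal to $E_j^{sa}$ at $j$ and to $u$ elsewhere is feasible. So
\eqref{eq:plate} gives
$u\gamma_N+(E_j^{sa}-u)\gamma_{\{j\}}\le E^*\gamma_N$. Now use
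$E_j^{sa}-u\ge E_j^{sa}-E^*$. The state in which all $r_i$ are negative ensures
that $\gamma_{\{j\}}>0$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

Our constants depend on the network, and the set $Y$ can be very large. We make
no claim about efficient computation, or about accuracy at moderate reliability
levels. It would be useful to find classes of networks in which few directions
suffice and the constants grow slowly with $n$. It is also open when the
logarithmic term in Theorem~\ref{thm:main} can be replaced by a constant.

On the modeling side, we have assumed that weather and battery levels are
observed truthfully, and that agreements are binding. Which points of the
frontier survive when agents can hide their state, or leave during a drought,
is a natural next question. Another is to treat droughts with heavy-tailed
durations, which a finite Markov chain cannot capture.

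\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Write $Z_t=Z_\rho(0,t)$ and $\lambda(\theta)=\Lambda(\theta\rho)$. Let
$\psi_\theta>0$ be the right Perron eigenvector of
$Q-\theta\operatorname{diag}\rho$. Then
$e^{\theta Z_t-\lambda(\theta)t}\psi_\theta(X(t))$ is a martingale. Hence
$\Ex\,e^{\theta Z_t}\le\kappa_\theta e^{\lambda(\theta)t}$, where
$\kappa_\theta=\max\psi_\theta/\min\psi_\theta$. Markov's inequality with some
$\theta\in(0,1]$ such that $\lambda(\theta)<0$ gives (a). With
$\theta=1/\beta$, it gives (b).

Part (c) is trivial if $\beta=0$. Otherwise put $\theta=1/\beta$, and let
$\tau$ be the time at which $Z$ reaches $\beta z$. Optional stopping at
$\min(\tau,T)$ gives
\[
\kappa_\theta^{-1}\le e^z\,\Prob(\tau\le T)+\Ex[e^{\theta Z_T};\tau>T].
\]
On $\{\tau>T\}$ we have $\theta Z_T\le z$. So the last term is at most
$e^{z/2}\,\Ex\,e^{\theta Z_T/2}\le\kappa_{\theta/2}\,e^{z/2+\lambda(\theta/2)T}$.
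Since $\lambda(\theta/2)<0$, this is at most $1/(2\kappa_\theta)$ when
$T=\kappa(1+z)$ with $\kappa$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forecast}]
We have $E=\sum_{k:E_k>0}(\Delta_k/E_k)\,E_k\one_{A_k}$. Taking the same
combination of the feasible pairs $(B,E_k\one_{A_k})$ shows that
$(\alpha B,E)$ is feasible.

The weakly feasible pairs satisfying \eqref{eq:order} form a closed convex
cone. It is closed under increasing $B$ and contains the pairs
$(\bar\beta\|E\|\one,E)$. So the proofs of Theorem~\ref{thm:main} and
Corollary~\ref{cor:exp} carry over once we have analogues of the two
propositions.

\emph{Converse.} If $(B+n\one,E)$ is not weakly feasible, there are $k$ and
$y\in Y$ with $E_k\beta_{A_k}(y)>y\cdot B+n$. By Lemma~\ref{lem:one}(c), for
every $t$, the process $Z_{\rho_{A_k,y}}(t,\cdot)$ reaches
$E_k\beta_{A_k}(y)$ within time $\kappa\sigma$ with probability at least
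$e^{-E_k}/\kappa$. On that event, by \eqref{eq:lossprice}, any policy makes the
agents in $A_k$ lose at least $n/\kappa_0$ units of energy in this window.
Hence $\sum_{i\in A_k}e^{E_i}\LLR_i\ge1/(\kappa\sigma)$.

\emph{Achievability.} Let $(B,E)$ be weakly feasible. We construct a policy
with $q\le B+\kappa\log\sigma\,\one$ and $\LLR_i\le\sigma^\kappa e^{-E_i}$. For
each $k\in N$, simulate the policy of Proposition~\ref{prop:policy} for
$(B,E_k\one_{A_k})$. Call its depletion $q^k$, and fix $\kappa_2\ge1$ with
$\|q^k\|\le\kappa_2\sigma$ for all $k$. Choose $\epsilon>0$ with
$\sum_x\pi_x\bar g_i(x)>2\epsilon$ for all $i$. Let $H\ge1$ be a large constant
multiple of $\sigma$, and divide time into blocks of length
$T=\lceil\kappa_2\sigma H/\epsilon\rceil$.

Call a block \emph{regular} if
$\int_s^t\bar g_i(X(\tau))\,d\tau\ge2\epsilon(t-s)-H$ for all $i$ and all its
subintervals $[s,t]$. Apply Lemma~\ref{lem:one}(b) to those functions
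$\bar g_i-2\epsilon$ that take a negative value, with a union bound over
integer endpoints. This shows that a block is irregular with probability at
most $\kappa T^2e^{-H/\kappa}\le\sigma^\kappa e^{-E_n}$.

Simulate one more system, with depletion $q^0$. In a regular block, it uses the
dispatch $(\bar g,0)$ and spills at rate $\epsilon$ from every battery, in
addition to any overflow. In an irregular block, it uses a dispatch with
$g\ge0$, from (A1), and spills only overflow. Since $\epsilon T\ge H$,
induction shows that $q^0\le H\one$ at the ends of blocks and $q^0\le2H\one$
always.

Say that system $k\in N$ \emph{fails} in a block if an agent of $A_k$ loses
load in that system during the block. Let $z_j$ be the largest index that fails
in block $j$, or $0$ if there is none. By Proposition~\ref{prop:policy} and a
union bound, $\Prob(z_j\ge i)\le\sigma^\kappa e^{-E_i}$. Put
$k_j=\min\{n,1+\max(z_j,z_{j+1})\}$.

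The real policy keeps a current index $k$, initially $1$. In a regular block
$j$, it follows
\[
q=\frac1H\,q^0+\Big(1-\frac1H\Big)\big((1-\lambda)q^k+\lambda q^{k_j}\big),
\]
where $\lambda$ rises linearly from $0$ to $1$, and it then makes $k_j$ the
current index. In an irregular block, it uses the same formula with $\lambda=0$
and keeps $k$. Its dispatch is the same convex combination of the simulated
dispatches, so it lies in $\Gamma(X(t))$. Its spill is the combination of the
simulated spills plus $(1-1/H)\dot\lambda\,(q^{k_j}-q^k)$. The extra term has
norm at most $\kappa_2\sigma/T\le\epsilon/H$, so the spill of system $0$ keeps
the total nonnegative. Thus the policy is admissible, with
$0\le q\le B+\kappa\log\sigma\,\one$.

Suppose that blocks $j-1$ and $j$ are regular and that
$z_{j-1},z_j,z_{j+1}<i$. The indices used in block $j$ are then $k_{j-1}$ and
$k_j$, and both lie in $(z_j,i]$. Hence Agent~$i$ loses no load in block $j$.
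The complementary event has probability at most $\sigma^\kappa e^{-E_i}$, which
gives the required bound on $\LLR_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:toy}]
By \eqref{eq:twostate}, $\beta(r_i)=6$ and
$\beta_i\le\beta(r_i+1/4)=45/16<3$. By independence,
$\Lambda(\theta(r_1+r_2))=2\Lambda(\theta r_1)$, so $\beta_{12}=6$.
Corollary~\ref{cor:two} shows that $B=(1,1)$ and $E=(1/3,1/3)$ form a feasible
pair, and Corollary~\ref{cor:exp} gives the first claim.

For the second claim we use two features of the mechanisms of \cite{DN}. An
agent loses load only when its battery is empty. And as long as battery~1 is
not empty, Agent~2 sends energy only when battery~2 is full.

Fix $\epsilon>0$ and a time window of length $T=(3+\epsilon)\nu$. Choose
$\eta>0$, independent of $\nu$, so that $\eta T<\nu<(1/3-2\eta)T$. Let $F$ be
the event that $\int r_1\le-(1/3-\eta)T$ over the window and
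$|\int r_2|\le\eta T$ over each of its subintervals.

To bound $\Prob(F)$, change the rate of leaving the deficit state to
$\sqrt{(1-p)/p}$, and the rate of entering it to the reciprocal. The chain then
spends a fraction $p$ of its time in deficit, and its log-likelihood ratio
against the original chain grows at rate $I(p)=1-2\sqrt{p(1-p)}$. Take $p=2/3$
for Agent~1 and $p=4/7$ for Agent~2, so that the mean net generations become
$-1/3$ and $0$. By the ergodic theorem, $F$ has probability tending to one
under the new law. Changing back gives, for every initial state,
\[
\Prob(F)\ge\exp\big(-T\,[I(2/3)+I(4/7)]-o(T)\big).
\]

We claim that battery~1 empties on $F$. Suppose not. Then Agent~2 exports only
when its battery is full. Consider a maximal subinterval of the window on which
battery~2 is not empty. Apply the energy balance of Agent~2 up to the last time
in this subinterval at which its battery is full, if there is one. The net
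export of Agent~2 over the subinterval is at most $\eta T$ if the subinterval
starts with the window. It is at most $0$ if the subinterval starts from an
empty battery, because $\eta T<\nu$. So Agent~1 receives at most $\eta T$ in
net, and its final charge is at most $\nu-(1/3-2\eta)T<0$. This is a
contradiction.

Since $c<3/2$, Agent~1 has a net deficit of at least $3/2-c$ in its deficit
state. Once its battery is empty, it therefore loses a unit of energy within a
bounded time, with probability bounded below independently of $\nu$ and
$(c_1,c_2)$. Averaging over windows and letting $\epsilon\to0$ bounds its
exponent by $3[I(2/3)+I(4/7)]=6-2\sqrt2-12\sqrt3/7$. The same argument applies
to Agent~2.
\end{proof}

\end{document}
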